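# A Short Proof of Sample-Efficient Offline RL with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Options let an agent in reinforcement learning (RL) make fewer decisions, at fewer states. Hu and Leung (2023) showed that this lowers the sample complexity of *offline* RL, by bounding the suboptimality of their algorithm PEVIO. We give a short proof of their main bound, for the same algorithm under the same assumption. The proof consists of one telescoping sum and one average of Hoeffding's inequality over a binomial count. It needs no Bellman recursion, no induction over the horizon, and no separate concentration bound for the visit counts. It also gives an explicit constant and a smaller logarithmic factor. One further coupling proves their companion bound for state-action data, whose printed lower-order term we correct.

## 1 Introduction

An option is a closed-loop policy that, once chosen, keeps control until it stops (Sutton et al., 1999). Hu and Leung (2023), henceforth HL, quantified the benefit of options for an agent that learns from a fixed dataset. Their main theorem (HL Theorem 4) states that PEVIO, given $K$ episodes of state-option transitions, has suboptimality

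$$\tilde O\Big(\sqrt{C_1H^3Z\overline Z/K}\Big).$$

Here $H$ is the horizon and $C_1$ measures coverage. The quantity $Z$ is the expected number of decisions of an optimal policy, and $\overline Z$ is the number of different decisions it can make. HL's proof develops a calculus of multi-step transition functions, extends the value difference lemma to it, and then controls estimation errors and visit counts separately.

This paper makes two contributions. First, we prove the main theorem without that apparatus (Theorem 2), obtaining HL's general pessimism bound along the way (Theorem 1). Second, we replace their second-order perturbation analysis for state-action data by a coupling (Theorem 3). The only result we import is Hoeffding's inequality. HL's information-theoretic lower bound is a separate statement, which we neither use nor reprove.

## 2 Related Work

**Learning with Options** Sutton et al. (1999) observed that an MDP with options is a semi-Markov decision process, and we work in that process throughout. Fruit and Lazaric (2017) bound the online regret of learning with options. Drappo et al. (2023) do so over a finite horizon, using a performance difference lemma indexed by decisions. Deng and Hanna (2026) study the evaluation of a given hierarchical policy from state-action data. We know of no proof of the PEVIO bounds other than HL's.

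**Offline RL** PEVIO descends from pessimistic value iteration (Jin et al., 2021; Rashidinejad et al., 2021). Its closest relative is the finite-horizon VI-LCB algorithm of Xie et al. (2021), which splits the data in the same way. Sharper rates for primitive actions are known for other penalties (Xie et al., 2021; Li et al., 2022).

Several of our tools are borrowed. The telescoping sum is that of Xie and Jiang (2020, Lemma 1 and Theorem 2), and it also underlies reward shaping (Ng et al., 1999). The coupling is a form of the simulation lemma (Kearns and Singh, 2002), and the union bound over sets of states is as in Weissman et al. (2003). Lemma 1 uses the generating function behind the Chernoff bound. It extends a binomial lemma of Xie et al. (2021) so that it applies directly to the error of a pessimistic estimate.

## 3 Preliminaries

### 3.1 Episodic MDP with Options

Write $a_+=\max\{a,0\}$ and $a\vee b=\max\{a,b\}$. The MDP has $S$ states, $A$ actions, $O$ options, horizon $H$, transition kernels $P_h$, deterministic rewards $r_h(s,a)\in[0,1]$, and a fixed initial state $s_1$. Option $o$ draws its actions from $\pi^o_h(\cdot|s)$. On arriving at state $s$ at timestep $h$, it stops with probability $\beta^o_h(s)$, where $\beta^o_{H+1}\equiv1$.

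We call $x=(h,s)$ a *point*, and for $h\le H$ we call $z=(x,o)=(h,s,o)$ a *start*. Running $o$ from $x$ produces an *outcome* $(u,x')$, where $u$ is the reward collected and $x'=(h',s')$ is the point at which $o$ stops. Thus $h'>h$ and $0\le u\le h'-h$. By the Markov property, the law of the outcome given the past depends only on $z$.

A function $f$ on points is *admissible* if $0\le f(h,s)\le H+1-h$ for all $s$ and all $h\le H+1$. For such $f$, the *payoff* $u+f(x')$ of a start $z$ at timestep $h$ lies in $[0,H+1-h]$. We denote its mean by

$$Bf(z):=\mathbb E\,[\,u+f(x')\,].$$

In HL's notation this is $U_h(s,o)+\sum_\tau[T_hf_{h+\tau}](s,o)$.

### 3.2 Offline RL with Options

A hierarchical policy $\mu$ draws an option from $\mu(\cdot|x)$ at $x_1=(1,s_1)$, and again at each point where an option stops before the episode ends. Let $V^\mu$ be its expected total reward, and let $\theta^\mu(z)$ be the probability that it makes the start $z$. Fix a deterministic optimal hierarchical policy $\mu^*$, write $\theta^*=\theta^{\mu^*}$, and put

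$$\mathrm{SubOpt}(\widehat\mu):=V^{\mu^*}-V^{\widehat\mu},\qquad Z:=\sum_z\theta^*(z),\qquad \overline Z:=\#\{z:\theta^*(z)>0\}.$$

The last two are HL's $Z^*_{\mathcal O}$ and $\overline Z^*_{\mathcal O}$. Since $\mu^*$ is deterministic, $\overline Z\le HS$. By Cauchy–Schwarz,

$$\sum_z\sqrt{\theta^*(z)}\le\sqrt{Z\overline Z}.\tag{1}$$

## 4 The PEVIO Algorithm

PEVIO receives an estimate $\widehat B$ of $B$ and a penalty $\Gamma\ge0$, both built from the dataset as described in Section 5. Like $Bf(z)$, the estimate $\widehat Bf(z)$ involves $f$ only at timesteps later than that of $z$.

> **Algorithm 1** PEVIO (Hu and Leung, 2023)
>
> Set $\widehat V(H+1,\cdot)=0$. For $h=H,\dots,1$ and each point $x=(h,s)$:
>
> 1. For each $z=(x,o)$, let $\widehat Q(z)$ be $\widehat B\widehat V(z)-\Gamma(z)$ clipped to $[0,H+1-h]$.
> 2. Let $\widehat V(x)=\max_o\widehat Q(x,o)$, and let $\widehat\mu(\cdot|x)$ be any distribution on the maximizers.
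>
> Output $\widehat\mu$.

Define the *error* $\varepsilon$ and the *gap* $g$ by

$$\varepsilon:=B\widehat V-\widehat B\widehat V,\qquad g:=B\widehat V-\widehat Q.$$

The function $\widehat V$ is admissible, so the clipping interval contains $B\widehat V(z)$. Clipping can therefore only move the estimate towards $B\widehat V(z)$, and never past it. Hence

$$|g(z)|\le H,\quad\text{and}\quad g(z)\text{ lies between }0\text{ and }\varepsilon(z)+\Gamma(z).\tag{2}$$

The next theorem bounds the suboptimality by the gap. (It is proved in Appendix A.)

**Theorem 1** (Suboptimality for a general dataset; HL Theorem 3)**.** *If $g(z)\ge0$ for all $z$, then*

$$\mathrm{SubOpt}(\widehat\mu)\le\sum_z\theta^*(z)\,g(z).$$

*In particular, if $|\varepsilon(z)|\le\Gamma(z)$ for all $z$, then $\mathrm{SubOpt}(\widehat\mu)\le2\sum_z\theta^*(z)\Gamma(z)$.*

## 5 Data-Collection and Suboptimality Analysis

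Both of HL's datasets consist of $K$ independent episodes of a behavior policy $\rho$. Fix a failure probability $\xi\in(0,1)$.

### 5.1 Learning from State-Option Transitions

In dataset $\mathcal D_1$, the policy $\rho$ is hierarchical, and every start is recorded with its outcome. As in HL, $K$ is a multiple of $H$.

> **Subroutine 2** Option evaluation for $\mathcal D_1$ (Hu and Leung, 2023)
>
> Partition the episodes uniformly at random into $H$ folds of size $K/H$. For $z=(h,s,o)$, let $n(z)$ be the number of episodes in fold $h$ that make the start $z$. Let $\widehat Bf(z)$ be the average of the corresponding payoffs $u+f(x')$, or $0$ if $n(z)=0$. Set
> $$\Gamma(z)=H\sqrt{\frac{L}{2\,(n(z)\vee1)}}.$$

HL write this average as $\widehat U_h+\sum_\tau\widehat T_hf_{h+\tau}$, with $\widehat T_h$ the empirical law of the stopping point. They leave the constant in $\Gamma$ unspecified, so we allow any $L\ge\log(2HSO/\xi)$.

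**Assumption 1** (Concentrability for $\mathcal D_1$)**.** The coefficient $C_1:=\max_z\theta^*(z)/\theta^\rho(z)$ is finite, where $0/0=0$.

The main theorem follows. (It is proved in Appendix B.)

**Theorem 2** (Suboptimality for $\mathcal D_1$; HL Theorem 4)**.** *Let Assumption 1 hold. With probability at least $1-\xi$, PEVIO with Subroutine 2 satisfies*

$$\mathrm{SubOpt}(\widehat\mu)\le2\sqrt{\frac{C_1H^3Z\overline Z\,L}{K}}.$$

**Remark 1.** The proof does not use that $\mu^*$ is optimal or deterministic. The bound holds against any fixed hierarchical policy, with $C_1$, $Z$ and $\overline Z$ computed from that policy.

### 5.2 Learning from State-Action Transitions

In dataset $\mathcal D_2$, the policy $\rho$ is arbitrary, and states, actions and rewards are recorded. For a triple $y=(i,s,a)$, let $d(y)$ be the probability that $\rho$ takes action $a$ in state $s$ at timestep $i$. Let $N(y)$ be the number of episodes that do so.

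Let $\mathcal X_z$ be the set of triples that a run from the start $z$ uses with positive probability before it stops. Let $\mathcal X^i_z$ be the part of $\mathcal X_z$ at timestep $i$. As in HL, these sets are known, or else are replaced throughout by known supersets. Put

$$R_i(z):=\sum_{y\in\mathcal X_z^i}\frac1{N(y)\vee1},\qquad R(z):=\sum_iR_i(z).$$

In this notation, and suppressing $z$, HL's second-order term (their Equation (32)) is

$$\phi:=SR+\sum_{i<j}\Big[HS^2\sqrt{R_iR_j}+HS^3\big(|\mathcal X^j|R_i+|\mathcal X^i|R_j\big)\Big].\tag{3}$$

> **Subroutine 3** Option evaluation for $\mathcal D_2$ (Hu and Leung, 2023)
>
> Form the empirical model. At a triple $y$ with $N(y)\ge1$, it pays the observed reward and moves according to the empirical kernel $\widehat P(\cdot|y)$. At a triple with $N(y)=0$, it ends the run, whose payoff is then the reward collected so far. Let $\widehat Bf(z)$ be the expected payoff of $z$ in this model. Set
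> $$\Gamma(z)=\sqrt{H^3SL\,R(z)}+\lambda H\phi(z).$$

HL's recursions for $\widehat T$ and $\widehat U$ compute exactly this expectation. We allow any $L\ge1\vee\log(2HSA/\xi)$ and any $\lambda\ge0$. HL's penalty is the case in which $L$ and $\lambda$ are logarithmic factors.

**Assumption 2** (Concentrability for $\mathcal D_2$)**.** The coefficient $C_2:=\max_z\sum_{y\in\mathcal X_z}\theta^*(z)/d(y)$ is finite, where $0/0=0$.

The companion bound follows. (It is proved in Appendix C.)

**Theorem 3** (Suboptimality for $\mathcal D_2$; HL Theorem 5, corrected)**.** *Let Assumption 2 hold. With probability at least $1-\xi$, PEVIO with Subroutine 3 satisfies*

$$\mathrm{SubOpt}(\widehat\mu)\le4L\sqrt{\frac{C_2H^3SZ\overline Z}{K}}+24\lambda L\,\frac{C_2H^3S^4A\overline Z}{K}.$$

**Remark 2.** For HL's penalty the second term is $\tilde O(C_2H^4S^5A/K)$. This is smaller by a factor of $O$ than the term their proof derives (their Equation (36)). Up to logarithms, the first term dominates once $K\ge C_2H^5S^9A^2/(Z\overline Z)$, which gives their large-sample conclusion.

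Their displayed bound (10) prints the second term as $H^2SOC_2/K$. This appears to be a misprint, and Appendix E shows that it fails for their penalty. With $\lambda=0$, their bound (10) holds with no second term at all.

### 5.3 Further Discussion

We compare our argument with HL's, and with the natural alternative of adapting the VI-LCB analysis of Xie et al. (2021) to options.

- **Values:** HL derive composition rules for multi-step transitions, a Bellman equation, a value difference lemma, a three-term decomposition and a pessimism lemma (their Lemma 2, Theorem 1, and Lemmas 8, 4 and 5). The VI-LCB route needs a backward induction for pessimism and a second recursion along $\mu^*$. Here observation (2) and one sum along an episode suffice.
- **Visit Counts:** Both routes bound the gap by the penalty, and then bound the penalty by a separate concentration lemma for the counts. Each of these steps costs a factor $\sqrt L$. For Theorem 2 we average the tail of the gap over the count, and pay $\sqrt L$ once.
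- **Option Models:** For $\mathcal D_2$, HL expand products of kernels to second order and apply the empirical Bernstein inequality (their Lemmas 7, 9 and 10). One coupling replaces this, and shows that the term $\phi$ is unnecessary.

## 6 Conclusions

The main guarantee for PEVIO reduces to a fact about one lower confidence bound computed from a binomial number of samples. The temporal structure of options enters through a telescoping sum and, for state-action data, a coupling.

## A Proof of Theorem 1

*Proof.* Hold the output of PEVIO fixed, and run a fresh episode of any hierarchical policy $\mu$. Let its starts be $(x_i,o_i)$ and its outcomes $(u_i,x_{i+1})$, for $1\le i\le J$. Since $\widehat V(x_{J+1})=0$,

$$\sum_{i=1}^Ju_i-\widehat V(x_1)=\sum_{i=1}^J\big(u_i+\widehat V(x_{i+1})-\widehat V(x_i)\big).$$

Each start $z$ occurs at most once, and does so with probability $\theta^\mu(z)$. Taking expectations and using $\widehat V(x)\ge\widehat Q(x,o)$ gives

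$$V^\mu-\widehat V(x_1)=\sum_{z=(x,o)}\theta^\mu(z)\big(B\widehat V(z)-\widehat V(x)\big)\le\sum_z\theta^\mu(z)g(z).$$

Equality holds for the greedy policy $\widehat\mu$, so $g\ge0$ implies $V^{\widehat\mu}\ge\widehat V(x_1)$. The case $\mu=\mu^*$ now gives the first claim. If $|\varepsilon|\le\Gamma$, then $0\le g\le2\Gamma$ by (2), which gives the second. ∎

## B Proof of Theorem 2

We use Hoeffding's (1963) inequality in the following form. Let $\eta$ be the difference, in either order, between the average of $n\ge1$ independent $[0,H]$-valued variables and its expectation. Then

$$\mathbb P\big(2n\eta_+^2/H^2>v\big)\le e^{-v}\quad\text{for every real }v.\tag{4}$$

The next lemma removes a random sample size from a tail bound. (It is proved in Appendix D.1.)

**Lemma 1** (Averaging over the count)**.** *Let $n\sim\mathrm{Bin}(M,p)$ and $L>0$. Let $X$ be a $[0,1]$-valued random variable with $\mathbb P(X>t\mid n)\le e^{L-nt}$ for all $t>0$. Then $\mathbb P(MpX>4L)\le e^{-L}$.*

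*Proof of Theorem 2.* Fix $z=(h,s,o)$, drop it from the notation, and put $X=(g_+/H)^2\in[0,1]$. Let $\mathbb P'$ denote probability conditional on the partition, on the folds other than fold $h$, and on which episodes of fold $h$ make the start $z$. We claim that

$$\mathbb P'(g<0)\le e^{-L}\qquad\text{and}\qquad\mathbb P'(X>t)\le e^{L-nt}\quad\text{for all }t>0.\tag{5}$$

If $n=0$, then $\varepsilon=B\widehat V(z)\ge0$, so $g\ge0$ by (2), and the second bound is trivial.

Let $n\ge1$. The values of $\widehat V$ after timestep $h$ are computed from the later folds, so they are fixed under $\mathbb P'$. Hence $\widehat B\widehat V(z)$ is an average of $n$ independent payoffs in $[0,H]$, each with mean $B\widehat V(z)$, and (4) applies to $\pm\varepsilon$.

- By (2), $g<0$ forces $-\varepsilon>\Gamma$. Since $2n\Gamma^2/H^2=L$, the first bound is (4) with $v=L$.
- By (2), $g_+\le\varepsilon_++\Gamma$, so $nX\le2n\varepsilon_+^2/H^2+L$. The second bound is (4) with $v=nt-L$.

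This proves (5). Now $n\sim\mathrm{Bin}(K/H,\theta^\rho(z))$, so (5) and Lemma 1 show that, with probability at least $1-2e^{-L}$,

$$g(z)\ge0\qquad\text{and}\qquad\theta^\rho(z)\,g(z)^2\le4H^3L/K.$$

There are $HSO$ starts, so this holds for all of them with probability at least $1-\xi$. On that event, Theorem 1, the inequality $\theta^*\le C_1\theta^\rho$ and (1) give

$$\mathrm{SubOpt}(\widehat\mu)\le\sum_z\sqrt{\theta^*(z)}\,\sqrt{\theta^*(z)g(z)^2}\le\sqrt{Z\overline Z}\,\sqrt{\frac{4C_1H^3L}{K}}.\qquad∎$$

## C Proof of Theorem 3

If $N(y)\ge1$, let $\delta(y):=\max_F\big(\widehat P(F|y)-P(F|y)\big)$ be the total variation distance, where $F$ ranges over sets of states. If $N(y)=0$, let $\delta(y):=1$. The next lemma holds for every dataset. (It is proved in Appendix D.2.)

**Lemma 2** (Coupling)**.** *For every admissible $f$ and every start $z$,*

$$\big(Bf(z)-\widehat Bf(z)\big)^2\le H^3\sum_{y\in\mathcal X_z}\delta(y)^2.$$

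*Proof of Theorem 3.* Fix $y$ and write $N=N(y)$. We claim that each of the inequalities

$$\delta(y)^2\le\frac{SL}{N\vee1},\qquad\frac{K\,d(y)}{N\vee1}\le4L\tag{6}$$

fails with probability at most $e^{-L}$.

The first is trivial when $N=0$. Otherwise, given which episodes visit $y$, the $N$ next states are independent draws from $P(\cdot|y)$. Hoeffding's inequality for each of the $2^S$ sets $F$ bounds the failure probability by $2^Se^{-2SL}\le e^{-L}$.

The second is Lemma 1 with $N\sim\mathrm{Bin}(K,d(y))$ and $X=1/(N\vee1)$. Its hypothesis holds because $X>t$ implies $Nt<1\le L$.

So, with probability at least $1-\xi$, (6) holds for all $HSA$ triples. The first inequality and Lemma 2, applied to $f=\widehat V$, then give $|\varepsilon|\le\sqrt{H^3SLR}\le\Gamma$. The second inequality and Assumption 2 give

$$\theta^*(z)R(z)\le4LC_2/K\quad\text{for all }z.$$

Each bracket in (3) is at most $2HS^4A(R_i+R_j)$, because $|\mathcal X^i|,|\mathcal X^j|\le SA$. Hence $\phi\le3H^2S^4AR$. By Theorem 1 and (1),

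$$\mathrm{SubOpt}(\widehat\mu)\le2\sum_z\theta^*(z)\Gamma(z)\le2\sqrt{H^3SL\cdot\frac{4LC_2}{K}\cdot Z\overline Z}+6\lambda H^3S^4A\cdot\frac{4LC_2}{K}\cdot\overline Z.\qquad∎$$

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

*Proof.* If $Mp\le4L$, the event is empty. Otherwise put $t=4L/(Mp)<1$. Since $1-e^{-t}\ge t/2$,

$$\mathbb P(X>t)\le e^L\,\mathbb E\,e^{-nt}=e^L\big(1-p(1-e^{-t})\big)^M\le e^{L-Mpt/2}=e^{-L}.\qquad∎$$

### D.2 Proof of Lemma 2

*Proof.* Run the option from $z$ in the true and the empirical model together, sharing all action and stopping draws until the runs part. At a triple $y$ with $N(y)\ge1$, couple the next states so that they agree with probability $\sum_{s'}\min\{P(s'|y),\widehat P(s'|y)\}=1-\delta(y)$. The runs part when their next states differ, or when they use a triple with $N(y)=0$. After parting they continue independently.

Let $w(y)$ be the probability that the true run uses $y$. The runs part at $y$ with probability at most $w(y)\delta(y)$. Both payoffs lie in $[0,H]$, and they are equal if the runs never part. Therefore

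$$|Bf(z)-\widehat Bf(z)|\le H\sum_{y\in\mathcal X_z}w(y)\delta(y).$$

A run uses at most $H$ triples, so $\sum_yw(y)^2\le\sum_yw(y)\le H$. Cauchy–Schwarz finishes the proof. ∎

## E Counterexample

**Example 1.** We show that HL's displayed bound (10) fails when the penalty contains $\phi$.

Let $H=A=O=2$, and let every transition lead to $s_1$, so that the other $S-1$ states are never visited. At timestep 1, action $a_1$ pays $1$ and action $a_2$ pays $1/2$. Nothing is paid at timestep 2. Option $o_1$ plays $a_1$ until the episode ends, and option $o_2$ plays $a_2$ once and stops. The behavior policy chooses actions uniformly. Then $\mu^*$ chooses $o_1$, $Z=\overline Z=1$ and $C_2=4$.

Take $K=S^2$ and $\xi=1/4$, let $L$ and $\lambda\ge1$ be at most polylogarithmic in $S$, and let $S\to\infty$.

- At $z=(x_1,o_1)$ we have $R_1,R_2\ge1/K$. Thus $\phi\ge4S$, and so $\widehat Q(z)=0$.
- At $z=(x_1,o_2)$ the set $\mathcal X_z$ is a single triple, so $\phi=SR$. With probability tending to one, this triple is visited at least $K/4$ times. Then $\Gamma(z)\le\sqrt{32L/S}+8\lambda/S\to0$, while $\widehat B\widehat V(z)\ge1/2$. So $\widehat Q(z)>0$ for large $S$.

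With probability tending to one, PEVIO therefore chooses $o_2$ and has suboptimality $1/2$. The printed bound is $\tilde O(\sqrt{S/K}+S/K)=\tilde O(S^{-1/2})$, which tends to zero.
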